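# The limits of risk-aware identification of best crop management by a group of heterogeneous farmers

Claude

*Autonomous unpublished manuscript*

## Abstract

On-farm trials enrol many farmers in order to save years. When all farmers respond identically, a large enough group identifies the best practice in one season. We determine what remains of this benefit when each farm has its own response, drawn from an unknown population. We compare the group, over $T$ seasons, with the Bayes-optimal policy that knows the population. The minimax excess regret per farmer grows polynomially in $T$ however large the group is, and we find its exact order. With finitely many yield levels, it is $(T\log T)^{1/4}$ for the mean and $T^{1/3}$ for the Conditional Value-at-Risk (CVaR). Mixtures of CVaRs produce every exponent in between. With unrestricted bounded yields, the order is $\sqrt T$, which farmers already achieve alone. For the CVaR and $N$ farmers, the order is $\sqrt T/(\log N)^{1/4}+T^{1/3}$ once $\log N\ge\log^2T$. The lower bounds require at most eight practices.

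## 1 Introduction

The best fertilizer practice differs from one farm to the next, and weather variability makes it hard to recognize. A farmer observes only one harvest per season. Participatory trials address this scarcity by running many fields in parallel.

Gautron et al. (2022) modelled such a trial as a batch bandit problem in which practices are scored by their CVaR. Building on Baudry et al. (2021), they showed that batches of bounded size leave the leading term of the regret bound unchanged. Their analysis assumes that all farmers of a cohort have the same yield distributions. They point out that real applications must account for random effects, including those of each farmer's soil and site.

Bandits with random effects have been studied in meta-learning, where tasks usually arrive one after another (Kveton et al., 2021; Simchowitz et al., 2021). Kwon et al. (2022) use moments to learn a finite mixture of bandits from complete episodes. Hong et al. (2022) allow concurrent tasks and give regret upper bounds for Gaussian hierarchies. A separate line of work estimates a nonparametric population from short records, without decisions (Tian et al., 2017; Vinayak et al., 2019). A group of farmers faces both difficulties: its population has no known form, and nobody has reached season $t+1$ when the decisions for that season are made.

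Our objective is to determine how far farmers can substitute for years in this situation. We prove matching upper and lower bounds on the cost of not knowing the population. To our knowledge, these are the first such bounds for a cost that persists with unlimited numbers of participants. They also show that its exponent depends on the risk measure.

## 2 Methods

### 2.1 Identification problem with farm effects

There are $N$ farmers, $K$ practices and $T$ seasons. Yields belong to a set $\mathcal Y$, which is either $[0,1]$ or a subset of it with $M$ elements. The *type* of a farmer is a vector $\theta=(\nu_1,\dots,\nu_K)$ of laws on $\mathcal Y$. Types are unobserved, constant in time, and drawn independently from an unknown *population* $G$.

Each season, a research team assigns one practice to each farmer, using the past results of all farmers. A farmer of type $\theta$ who applies practice $k$ obtains an independent draw from $\nu_k$.

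#### 2.1.1 Performance indicators of practices

For a law $\nu$ with quantile function $F^{-1}$, let $\mathrm{CVaR}_\alpha(\nu)=\alpha^{-1}\int_0^\alpha F^{-1}(u)\,du$. We score practices with a spectral risk measure (Acerbi, 2002),
$$\rho(\nu)=\int \mathrm{CVaR}_\alpha(\nu)\,\mu(d\alpha),$$
where $\mu$ is a probability measure on $[\alpha_0,1-\alpha_0]\cup\{1\}$ for some $\alpha_0\in(0,1/2)$.

Let $\omega(\delta)$ be the largest mass that $\mu$ gives to a closed subinterval of $(0,1)$ of length at most $\delta$. The mean has $\omega=0$. A single CVaR of level $\alpha<1$ has $\omega=1$. A bounded density of levels gives $\omega(\delta)=O(\delta)$.

Throughout, $c$ and $C$ are positive constants that depend only on $K$, $\mathcal Y$ and $\mu$, and may change between lines. The symbol $\asymp$ denotes equality up to such constants.

### 2.2 Identification of the best practices

#### 2.2.1 Measure of performance of a strategy

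A *policy* $\pi$ is a possibly randomized rule that chooses the practices $A_1,\dots,A_T$ of one farmer from her own results. Its value and its cumulated regret are
$$V(\pi,\theta)=\mathbb E_\theta\sum_{t=1}^T\rho(\nu_{A_t}),\qquad R(\pi,\theta)=T\max_k\rho(\nu_k)-V(\pi,\theta).$$
For the CVaR, this is the regret used by Gautron et al. (2022). We write $V(\pi,G)$ and $R(\pi,G)$ for the averages over $\theta\sim G$, and $V^*(G)=\sup_\pi V(\pi,G)$.

Fix $G$ and a group strategy $\mathcal S$, and pick a farmer uniformly at random. The types and potential yields of the other farmers are independent of hers, so they act as internal randomness. She therefore follows some policy $\pi_{\mathcal S,G}$, and the value of the group per farmer is $V(\pi_{\mathcal S,G},G)\le V^*(G)$. The *minimax excess regret* is
$$\mathcal E(N,T)=\inf_{\mathcal S}\sup_G\big\{V^*(G)-V(\pi_{\mathcal S,G},G)\big\},\qquad \mathcal E(T)=\inf_{N\ge1}\mathcal E(N,T).$$

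Two baselines frame this quantity.

- Farmers who never share results achieve $C\sqrt T$ (Lemma A.1).
- Suppose all farmers are known to have the same type and $N\ge K$. One equiproportional season, followed by the empirically best practice, achieves $1+CT/\sqrt N$.

#### 2.2.2 Identification strategy

For finite $\mathcal Y$, let $d=KM$. Algorithm 1 has an integer parameter $h\le T/d$.

> **Algorithm 1: Fit-Then-Adapt (FTA).**
>
> 1. Select $\lceil N/T\rceil$ trial farmers. For each pair $(k,y)$ in turn, each of them applies practice $k$ for $h$ seasons and counts the yields equal to $y$. This gives a vector $S\in\{0,\dots,h\}^d$ per trial farmer.
> 2. During these $dh$ seasons, every other farmer runs the policy of Lemma A.1.
> 3. Let $Q_G$ be the law of $S$ under $G$, and $\widehat Q$ its empirical law. Choose $\widehat G$ minimizing $\|Q_{\widehat G}-\widehat Q\|_1$.
> 4. Every farmer starts afresh a policy maximizing $V(\cdot,\widehat G)$, and follows it until season $T$.

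## 3 Results

### 3.1 Groups of unlimited size

**Theorem 1.** *Let $K\ge8$. The following hold for all sufficiently large $T$.*

*(a) If $2\le M<\infty$ and $\omega(\delta)=O(\sqrt\delta)$, as for the mean, then*
$$\mathcal E(T)\asymp(T\log T)^{1/4}.$$

*(b) If $3\le M<\infty$ and $\omega(\delta)\asymp\delta^\beta$ on $(0,1]$ for some $0\le\beta<1/2$, then*
$$\mathcal E(T)\asymp T^{1/(3+2\beta)}.$$
*In particular, $\mathcal E(T)\asymp T^{1/3}$ for every CVaR of level $\alpha<1$. Here $K\ge4$ suffices.*

*(c) If $\mathcal Y=[0,1]$, then for every $\mu$, uniformly in $N$,*
$$\mathcal E(N,T)\asymp\sqrt T.$$

FTA attains the rates in (a) and (b), and the upper bounds hold for every $K$. Part (a) includes the standard risk-neutral Bernoulli bandit.

### 3.2 Groups of a given size

**Theorem 2.** *Let $\rho=\mathrm{CVaR}_\alpha$ with $\alpha<1$, let $3\le M<\infty$ and $K\ge4$, and let $T$ be sufficiently large. For every $N\ge2$,*
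$$\mathcal E(N,T)\ge c\left(\frac{\sqrt T}{(\log N)^{1/4}}+T^{1/3}\right).$$
*If $\log N\ge\log^2T$, FTA attains this bound up to a constant.*

For smaller $N$, the bound $C\sqrt T$ of isolated farmers is within a factor $C\sqrt{\log T}$ of this lower bound. The proofs are in the Supplementary Materials.

## 4 Discussion

### 4.1 Benefits from a larger group

**Practical perspective.** Unknown farm effects change the value of enrolment. With identical farmers, a group of polynomial size reduces the cost of identification to a constant. With arbitrary farm effects, Theorem 2 shows that such a group gains at most a factor of order $(\log T)^{1/4}$ over the guarantee of isolated farmers.

A trial of fixed length can nevertheless be rate-optimal. In FTA it involves few farmers, and its output is an adaptive policy rather than a single practice. For an unlimited group, the trial lasts about $\sqrt{T\log T}$ seasons for the mean and $T^{2/3}$ seasons for the CVaR.

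**Theoretical perspective.** After $h$ seasons, an unlimited group knows the moments of $G$ up to an order proportional to $h$. These determine $G$ to Wasserstein accuracy of order $1/h$ (Tian et al., 2017). This alone gives nothing below $\sqrt T$, because $V(\pi,\cdot)$ can have slope of order $T^{3/2}$.

We show instead that the expected number of uses of a practice, under any policy, is close to a polynomial of degree $O(\sqrt{T\log T})$ in the type. What remains is to approximate $\rho$. This explains the balance between $\sqrt h$ and $T\omega(1/h)/h$.

Indistinguishable populations are not enough for a lower bound, because the group keeps learning and can correct its course. We build two families of practices, each with its own learning cost. One family has a long-term advantage, but the first $\tau$ seasons cannot reveal which. A farmer who starts in the wrong family either forgoes the advantage or pays a second learning cost.

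Several tools are borrowed:

- The duality between moment matching and polynomial approximation follows Lepski et al. (1999) and Cai and Low (2011).
- The square-root saving in degree is of the kind found by Newman and Rivlin (1976).
- The sampling device in Lemma A.2 is the Bernoulli race of Dughmi et al. (2017).
- The learning cost within a family is the two-armed problem of Feldman (1962).
- Part (c) uses the secret sharing scheme of Shamir (1979).

### 4.2 Limits and open questions

The results are worst-case and asymptotic in $T$. They give no numerical prediction for a twenty-year trial, and the hard populations are artificial. FTA reaches the rates of Theorem 1 with groups exponentially large in a power of $T$, and we do not study its computational cost. Yields are independent across farmers, so shared weather is not modelled.

We leave open the dependence on $K$ and $M$, and the rates with fewer practices than stated. We also leave open part (b) for $M=2$, and risk measures that satisfy neither condition on $\omega$.

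## 5 Conclusion

When farms differ in unknown ways, more farmers can replace only part of the years needed for identification. With finitely many yield levels, the remaining cost has an exponent between $1/4$ and $1/3$, set by the smoothness of the risk measure. The CVaR has the largest exponent. With unrestricted yields, collaboration does not improve the worst-case order. Stronger guarantees require assumptions on how farms differ.

---

# Supplementary Materials

## A Theoretical analysis: upper bounds

We can write
$$\rho(\nu)=\int_0^1g\big(\nu((y,1])\big)\,dy,\qquad g(x)=\int\frac{(x-1+\alpha)_+}{\alpha}\,\mu(d\alpha).$$
On $[0,\infty)$ the function $g$ is convex and $\alpha_0^{-1}$-Lipschitz. It is affine on $[1-\alpha_0,\infty)$. For $0<\delta\le x$,
$$g(x+\delta)-2g(x)+g(x-\delta)=\int\frac{(\delta-|x-1+\alpha|)_+}{\alpha}\,\mu(d\alpha)\le C\delta\,\omega(\delta).\tag{A.1}$$

We use Jackson's theorem for second differences (DeVore and Lorentz, 1993, Chapter 7). With (A.1), it says that on an interval of length $\lambda$, the function $g$ is within $C(\lambda/m)\,\omega(\lambda/m)$ of a polynomial of degree at most $m$, for every $m\ge1$.

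### A.1 An isolated farmer

The following is a standard argument in the style of MOSS (Audibert and Bubeck, 2009).

**Lemma A.1.** *For every $H$, some $H$-season policy has regret at most $C\sqrt H$ for all types with yields in $[0,1]$.*

*Proof.* Let $\hat\rho_{k,i}$ be the score of the empirical law of the first $i$ yields of practice $k$. Put
$$b(i)=H^{1/4}i^{-3/4},\qquad Z=\max_{k,\;i\le H}\big(|\hat\rho_{k,i}-\rho(\nu_k)|-b(i)\big)_+.$$
Apply Doob's $L^4$ inequality to the empirical distribution function at each point, and then Minkowski's inequality. This gives
$$\mathbb E\max_{2^l\le i<2^{l+1}}|\hat\rho_{k,i}-\rho(\nu_k)|^4\le C4^{-l}.$$
Since $(x-y)_+\le x^4/y^3$ for $x,y>0$, we obtain
$$\mathbb EZ\le C\sum_{2^l\le H}2^{l/4}H^{-3/4}\le C/\sqrt H.$$

The policy tries each practice once and then maximizes $\hat\rho_{k,i}+b(i)$, where $i$ is the current count of $k$. A practice chosen at count $i$ has gap at most $2b(i)+2Z$. The regret is therefore at most $K+8K\sqrt H+2H\,\mathbb EZ$. ∎

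### A.2 Policy values have low degree

Identify a type with the point $(\nu_k(y))_{k,y}$ of $[0,1]^d$.

**Lemma A.2.** *There is $C_1$ such that the following holds for every policy $\pi$ and integer $m\ge C_1\sqrt{T\log T}$. Some polynomial $P$, of degree at most $2m$ in each variable, satisfies $|P|\le CT$ on $[0,1]^d$ and*
$$|P(\theta)-V(\pi,\theta)|\le C\big(1+T\omega(1/m)/m\big)\quad\text{for every type }\theta.$$

*Proof.* For $x\in[0,1]^d$, simulate $\pi$ with coins of biases $x_{k,y}$. To produce a yield of practice $k$, choose $y$ uniformly and toss coin $(k,y)$. Output $y$ on heads, and otherwise repeat. Stop after at most $T'=2MT$ tosses in total. Let $f_k(x)\in[0,T]$ be the expected number of uses of $k$.

If $x$ is a type, each toss succeeds with probability $1/M$ and the outputs have the correct laws. By Chernoff's bound, the simulation is incomplete with probability at most $e^{-T/4}$. Hence
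$$\Big|V(\pi,\theta)-\sum_k\rho(\nu_k)f_k(\theta)\Big|\le C.$$

Substitute $x_i=\sin^2(\varphi_i/2)$. Then $f_k$ is a trigonometric polynomial, even and of degree at most $T'$ in each variable. If one $\varphi_i$ has imaginary part $z$, then $|x_i|+|1-x_i|=\cosh z$. Induction over the tree of tosses gives
$$|f_k|\le T(\cosh z)^{T'}\le Te^{T'z^2/2}.$$

For a Fourier index $l$, shift the contour in a coordinate where $|l_i|$ is largest, with $|z|=|l_i|/T'$. The coefficient of index $l$ is then bounded by $T\exp(-\|l\|_\infty^2/(2T'))$. There are at most $(2T'+1)^d$ coefficients. For $C_1$ large, discarding those with $\|l\|_\infty>m$ changes $f_k$ by at most $1$. By evenness, the result $\tilde f_k$ is a polynomial of degree at most $m$ in each $x_i$.

Finally, replace $g$ in the formula for $\rho(\nu_k)$ by its Jackson approximant of degree $m$ on $[0,M]$. This gives a polynomial $\tilde\rho_k$ that is bounded by $C$ on the cube and has error at most $C\omega(1/m)/m$ on types. Take $P=\sum_k\tilde\rho_k\tilde f_k$. ∎

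### A.3 Excess regret of FTA

**Proposition A.3.** *There is $C_2$ such that, if*
$$N\ge T^{C_2},\qquad dh\le T,\qquad C_1\sqrt{T\log T}\le m<h/2,\qquad 16dm^2\le h\log N,$$
*then FTA has excess regret at most $C\big(\sqrt h+T\omega(1/m)/m\big)$.*

*Proof.* We use Lemma 4.4 of Vinayak et al. (2019, arXiv version). For $l<h$, the Chebyshev polynomial of degree $l$ on $[0,1]$ equals $x\mapsto\mathbb E\,a_l(\mathrm{Bin}(h,x))$ for some function with $|a_l|\le(h+1)e^{l^2/h}$.

In the tensor Chebyshev basis, the polynomial $P$ of Lemma A.2 has $(2m+1)^d$ coefficients, each at most $CT$ in absolute value. Given the type, the coordinates of $S$ are independent binomials. Therefore $P(\theta)=\mathbb E_\theta\psi(S)$ for a function with
$$|\psi|\le T^Ce^{4dm^2/h}\le T^CN^{1/4}.$$

The definition of $\widehat G$ and the Cauchy–Schwarz inequality give
$$\mathbb E\|Q_{\widehat G}-Q_G\|_1\le2\,\mathbb E\|\widehat Q-Q_G\|_1\le2\sqrt{(h+1)^dT/N}.$$
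For $C_2$ large, it follows that
$$\mathbb E\sup_\pi|V(\pi,\widehat G)-V(\pi,G)|\le C\big(1+T\omega(1/m)/m\big).\tag{A.2}$$

Trial farmers form a fraction at most $2/T$ of the group, so they contribute at most $2$ to the average regret. Any other farmer has regret at most $C\sqrt h$ in step 2. Her type is independent of $\widehat G$, and stopping a policy early cannot increase its regret. Her expected regret in step 4 thus exceeds $\inf_\pi R(\pi,G)$ by at most twice (A.2). ∎

**Proof of the upper bounds.** For Theorem 1, take $h=3m$ and $N$ sufficiently large. Use $m=\lceil C_1\sqrt{T\log T}\rceil$ in (a) and $m=\lceil T^{2/(3+2\beta)}\rceil$ in (b). Part (c) follows from Lemma A.1.

For Theorem 2, put $L=\min\{\log N,T^{2/3}\}\ge\log^2T$. Take $m=\lceil C_1\sqrt T L^{1/4}\rceil$ and $h=\lceil CT/\sqrt L\rceil$ with $C$ large. The conditions of Proposition A.3 hold for large $T$, and its bound is of order $\sqrt T/L^{1/4}$. ∎

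## B Theoretical analysis: lower bounds

### B.1 From a hidden advantage to excess regret

**Base law.** Let $p$ be a law on two or three values $y_0<y_1\,(<y_2)$, with $p(y_0)=\alpha_0/2$ and all masses at least $\alpha_0/4$. Put $\mathbf e=\delta_{y_1}-\delta_{y_0}$ and $\kappa=(y_1-y_0)g'(1)$. Then
$$\rho(p+x\mathbf e)=\rho(p)+\kappa x\qquad\text{for }|x|\le\alpha_0/8.$$

All yield laws below have the support of $p$ and lie within $\alpha_0/8$ of $p$ in the maximum norm. We ensure this by taking a constant $w_0\le\alpha_0/16$ small enough. Values are measured relative to $T\rho(p)$. The chain rule for the Kullback–Leibler divergence and Pinsker's inequality give the following fact.

> **(TV)** If two environments differ on at most $t$ observations, each time by at most $x$ in the maximum norm, then the laws of the histories are within $Cx\sqrt t$ in total variation.

**Reduced problem.** There are two families $j\in\{0,1\}$, each with one or two variants $b$. A latent variable $\zeta$ determines the law $p_{j,b}$ of each variant. Let
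$$\varepsilon=\max_{j,b}\|p_{j,b}-p\|_\infty.$$
Each observation may also carry a *tag*, drawn independently given $\zeta$ from a law that depends only on $\zeta$. Only Section B.4 uses tags. We consider two laws $H_0,H_1$ for $\zeta$.

**Full problem.** A practice is a triple $(j,b,a)$ with a *setting* $a=\pm1$. Each farmer has, independently of $\zeta$, two independent uniform signs $\sigma_0,\sigma_1$.

- If $a=\sigma_j$, the yield has law $p_{j,b}$.
- Otherwise it has law $p-\Delta\mathbf e$, and we call the season a *mistake*.

There are four or eight practices. Any further ones are copies and can be ignored. Let $G_j$ be the population obtained from $H_j$. A *table* consists of $\tau$ observations of each practice for one farmer.

**Lemma B.1.** *There are constants $c_1,D>0$ with the following property. Consider a sequence of these problems with $\tau\to\infty$, $r=T/\tau\to\infty$ and $\Delta=c_1/\sqrt\tau$. Let $\mathcal F_j$ be the event that family $j$ is used in at most $T/4$ seasons. Assume, for $j=0,1$:*

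*(i) Under $H_j$, $\mathbb E\varepsilon^6=o\big(1/(\tau^2T)\big)$.*

*(ii) In the reduced problem under $H_j$, some policy $\pi^\sharp$ using only family $j$ has a value $V^\sharp$ such that, uniformly over policies $\pi$,*
$$V(\pi)\le V^\sharp-D\sqrt\tau\,\mathbb P_\pi(\mathcal F_j)+o(\sqrt\tau).$$

*(iii) The laws of a table under $G_0$ and $G_1$ are within $1/(3N)$ in total variation.*

*Then $\mathcal E(N,T)\ge c\sqrt\tau$ eventually.*

*Proof.* By (i), for every fixed $c'>0$,
$$\mathbb E\varepsilon=o(\tau^{-1/2}r^{-1/6}),\qquad T\,\mathbb E[\varepsilon\mathbf 1\{\varepsilon>c'\Delta\}]\le \frac{T\,\mathbb E\varepsilon^6}{(c'\Delta)^5}=o(\sqrt\tau).\tag{B.1}$$

**Starting in the wrong family.** The first $\tau$ seasons of a group strategy are determined by $N$ independent tables and by independent randomness. Consider the expected fraction of these farmer-seasons spent in family $1-j$ under $G_j$. By (iii), the two fractions, for $j=0,1$, sum to at least $2/3$.

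Without loss of generality, the fraction is at least $1/3$ for $j=1$. We work under $G_1$, with the induced policy $\pi=\pi_{\mathcal S,G_1}$.

**Lower bounding the mistakes of $\pi$.** Let $U_0$ count the mistakes in family $0$ during the first $\tau$ seasons. Let $X_\pm$ be the fraction of these seasons spent in family $0$ with setting $\pm1$. By (TV) and (B.1), the laws of these seasons given $\sigma_0=1$ and given $\sigma_0=-1$ are within $Cc_1+o(1)$. Fix $c_1$ so that this is eventually at most $1/10$. Then
$$\frac{\mathbb EU_0}{\tau}=\frac{\mathbb E[X_-\mid\sigma_0=1]+\mathbb E[X_+\mid\sigma_0=-1]}2\ge\frac16-\frac1{20}>\frac1{10}.$$

Fix an integer $A$ with $16c_1^{-2}e^{-Ac_1^2/8}\le1/20$. Put $m=A\tau$ and $D=\kappa c_1A$. Consider the two-armed problem with laws $p$ and $p-\Delta\mathbf e$ in uniformly random order. Let $W$ be the least expected number of mistakes in $m$ rounds of this problem.

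Let $U_1$ count the mistakes among the first $m$ uses of family $1$. Modify the environment so that, during these uses, the correct setting has law $p$. By (TV), this changes the joint law of the type and the history by $o(1)$.

In the modified environment, everything else observed before the $m$th use is generated independently of $\sigma_1$. These uses, completed arbitrarily if there are fewer than $m$, therefore define a randomized policy for the two-armed problem. Since eventually $m\le T/4$,
$$\mathbb EU_1\ge W-m\,\mathbb P(\mathcal F_1)-o(\tau).$$

**Upper bounding the value of $\pi$.** Define a policy $\bar\pi$ for the reduced problem. It draws $\sigma_0,\sigma_1$ itself, runs $\pi$, and uses $(j,b)$ whenever $\pi$ uses $(j,b,a)$. After a mistake, it passes to $\pi$ a fresh draw from $p-\Delta\mathbf e$ in place of the yield. The joint law of $\zeta$ and the choices is unchanged.

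Relative to $\bar\pi$, each mistake costs $\pi$ at least $\kappa\Delta-C\varepsilon$. Hence
$$V(\pi)\le V(\bar\pi)-\kappa\Delta\,\mathbb E(U_0+U_1)+C(\tau+m)\mathbb E\varepsilon+T\,\mathbb E(C\varepsilon-\kappa\Delta)_+.$$
The last two terms are $o(\sqrt\tau)$ by (B.1). We now apply (ii) to $\bar\pi$. The terms in $\mathbb P(\mathcal F_1)$ cancel because $\kappa\Delta m=D\sqrt\tau$, and so
$$V(\pi)\le V^\sharp-\kappa\Delta(W+\tau/10)+o(\sqrt\tau).\tag{B.2}$$

**Lower bounding $V^*(G_1)$.** Let $t_0=\lceil\tau\log^2r\rceil$. The following policy uses only family $1$, with a fixed variant until season $t_0$.

1. For $m$ seasons, follow an optimal policy for the two-armed problem.
2. Until season $t_0$, choose as next setting the sign of
$$S_t=\sum_{i\le t}a_i\big(p(y_0)+\Delta/2-\mathbf 1\{Y_i=y_0\}\big),$$
where $a_i$ and $Y_i$ are the setting and yield of season $i$.
3. Freeze the setting at the sign of $S_{t_0}$ and start $\pi^\sharp$.

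By (TV), the first stage makes at most $W+o(\tau)$ mistakes on average.

Condition on a type with $\varepsilon\le\Delta/4$. Whichever setting is used, each increment of $\sigma_1S_t$ has conditional mean at least $\Delta/4$ and conditional range $1$. The Azuma–Hoeffding inequality gives $\mathbb P(\sigma_1S_t\le0)\le e^{-t\Delta^2/8}$. The expected number of mistakes in the second stage is thus at most
$$16\Delta^{-2}e^{-Ac_1^2/8}\le\tau/20.$$
Freezing the wrong setting costs at most $CT\Delta e^{-c_1^2\log^2r/8}=o(\sqrt\tau)$ in expectation.

Types with $\varepsilon>\Delta/4$ contribute $o(\sqrt\tau)$ by (B.1). The correct settings before $t_0$, and the last $t_0$ seasons of $\pi^\sharp$ that are not played, change the value by at most $Ct_0\mathbb E\varepsilon=o(\sqrt\tau)$. Therefore
$$V^*(G_1)\ge V^\sharp-\kappa\Delta(W+\tau/20)-o(\sqrt\tau).$$
Subtracting (B.2) leaves $\kappa c_1\sqrt\tau/20-o(\sqrt\tau)$. ∎

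The next two constructions use the Jackson density on the circle,
$$J_\ell(\varphi)\propto\left(\frac{\sin(\ell\varphi/2)}{\sin(\varphi/2)}\right)^8,\qquad |\varphi|\le\pi.$$
It is a trigonometric polynomial of degree less than $4\ell$, and $J_\ell\le C\ell(1+\ell|\varphi|)^{-8}$. This bound and Bernstein's inequality in $L^1$ give
$$\int|\varphi|^kJ_\ell\le C\ell^{-k}\quad(0\le k\le6),\qquad\int|J_\ell'|\le4\ell.\tag{B.3}$$

### B.2 An advantage hidden by the risk measure

Assume $\omega(\delta)\asymp\delta^\beta$ with $\beta<1/2$, and put $s=1+\beta$.

**Lemma B.2.** *For $n\ge4$ and $0<w\le w_0$, there are $x_0\in[3\alpha_0/4,\,1-3\alpha_0/4]$ and laws $Q_+,Q_-$ on $[-2w,2w]$ with the same first $n$ moments, such that*
$$\int v^6\,dQ_\pm\le(w/n)^6,\qquad\int g(x_0+v)\,d(Q_+-Q_-)\ge c(w/n)^s.$$

*Proof.* Let $B$ be a large integer and $\delta=1/(Bn)$. By the identity in (A.1), there is $x\in[\alpha_0,1-\alpha_0]$ at which the second difference of $g$ with step $w\sin\delta$ is at least $c(w\delta)^s$. With $g'_+$ the right derivative, put
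$$f(\varphi)=g(x+w\sin\varphi)-g(x)-g'_+(x)\,w\sin\varphi.$$

Let $E_k$ be the uniform distance from $f$ to the trigonometric polynomials of degree at most $k$. Jackson's theorem and the bound $|f|\le Cw^s$ give $E_k\le C(w/(k+1))^s$ for all $k\ge0$.

The inverse theorem of trigonometric approximation (DeVore and Lorentz, 1993, Chapter 7) bounds every second difference of $f$ with step $1/m$ by $Cm^{-2}\sum_{k=0}^m(k+1)E_k$. Take $m=Bn$ and split the sum at $2n$:
$$cB^{-s}(w/n)^s\le CB^{-2}(w/n)^s+CE_{2n}.$$
Since $s<2$, a large constant $B$ yields $E_{2n}\ge c(w/n)^s$.

By the Hahn–Banach theorem, there is a signed measure $\psi$ of norm $1$ that annihilates trigonometric polynomials of degree at most $2n$ and has $\int f\,d\psi=E_{2n}$. We localize it. Using distance on the circle, set
$$\psi_a=J_{\lfloor n/4\rfloor}(\cdot-a)\,\psi,\qquad Z_a=\int(1+n|\varphi-a|)^6\,d|\psi_a|.$$
Each $\psi_a$ annihilates degrees at most $n$. Moreover, $\int\!\!\int f\,d\psi_a\,da=E_{2n}$, and $\int Z_a\,da\le C$ by (B.3). Some $a$ therefore satisfies $\int f\,d\psi_a>cE_{2n}Z_a$.

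The positive and negative parts of $\psi_a/Z_a$ have equal mass, at most $1/2$. Complete each to a probability measure with an atom at $a$. Let $Q_\pm$ be their images under $v=w(\sin\varphi-\sin a)$, and let $x_0=x+w\sin a$. All the claims follow, using $|v|\le w|\varphi-a|$. ∎

**Proof of the lower bounds in Theorem 1(b) and Theorem 2.** Choose the three-valued base law with $p(y_2)=x_0$. Put
$$\mathbf e'=\delta_{y_2}-\delta_{y_1}-\frac{(y_2-y_1)g'_+(x_0)}{\kappa}\,\mathbf e.$$
This direction cancels the linear part of the score:
$$\chi(v):=\rho(p+v\mathbf e')-\rho(p)=(y_2-y_1)\big[g(x_0+v)-g(x_0)-g'_+(x_0)v\big]\in[0,C|v|^s].$$

Family $j$ has a single variant, with law $p+v_j\mathbf e'$. Under $H_j$, draw $v_j\sim Q_+$ and $v_{1-j}\sim Q_-$ independently. We use the following parameters, with $c_2$ a small constant.

| | $n$ | $w$ | $\tau$ |
|---|---|---|---|
| Theorem 1(b) | $\lfloor T^{2/(2s+1)}\rfloor$ | $w_0$ | $\lfloor c_2n\rfloor$ |
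| Theorem 2 ($s=1$) | $\log N+2\le n\le T^{2/3}$ | $w_0n^{3/4}/\sqrt T$ | $\lfloor c_2T/\sqrt n\rfloor$ |

In both rows, as $n\to\infty$, we have $\tau\to\infty$, $r\to\infty$ and
$$\sqrt T\,w/n\to0,\qquad T(w/n)^s\asymp\sqrt{\tau/c_2},$$
with constants independent of $c_2$. Condition (i) follows, since $\mathbb E\varepsilon^6\le C(w/n)^6=o(T^{-3})$.

**Checking (ii).** Let $\pi^\sharp$ always use family $j$, and let $\Gamma=\int\chi\,d(Q_+-Q_-)\ge c(w/n)^s$. Let $\mathbb P^0$ be the law of the history when every yield has law $p$. Given $(v_0,v_1)$, the true law is within $C\sqrt T\varepsilon$ of $\mathbb P^0$. Hence
$$V(\pi)\le V^\sharp-\tfrac34T\Gamma\,\mathbb P^0(\mathcal F_j)+CT^{3/2}\,\mathbb E\varepsilon^{1+s}.$$
The last term is $o(\sqrt\tau)$, and $\mathbb P^0(\mathcal F_j)=\mathbb P(\mathcal F_j)+o(1)$. For $c_2$ small, $\frac34T\Gamma\ge D\sqrt\tau$. This proves (ii).

**Checking (iii).** Fix the signs and one of $v_0,v_1$. The probability of any event about the table is then a polynomial $P$ of degree at most $\tau$ in the other variable. In the first row $\tau\le n$, so the tables have the same law under $G_0$ and $G_1$. Lemma B.1 applies for every $N$, which proves Theorem 1(b).

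For the second row, the Cauchy–Schwarz inequality gives, for complex $z$,
$$\sum_y|p(y)+z\mathbf e'(y)|\le\Big(1+|z|^2\sum_y\frac{\mathbf e'(y)^2}{p(y)}\Big)^{1/2}.$$
Thus $|P(z)|\le e^{C\tau|z|^2}$. Since $\tau w^2\le c_2n$, this is at most $e^n$ on $|z|=16w$ when $c_2$ is small. By Cauchy's estimates, $P$ is within $e^n8^{-n}/7\le e^{-n}/7$ of its Taylor polynomial of degree $n$ on $[-2w,2w]$.

Changing the laws of $v_0$ and $v_1$ in turn shows that the table laws are within $e^{-n}\le1/(3N)$. Lemma B.1 therefore gives $\mathcal E(N,T)\ge c\sqrt T/n^{1/4}$ for all admissible $n\ge n_0$, where $n_0\ge2$ is a constant.

Take $n=n_0+\lceil\log N\rceil$. If this exceeds $T^{2/3}$, then $\sqrt T/(\log N)^{1/4}\le CT^{1/3}$. In either case, combining with Theorem 1(b) proves Theorem 2. ∎

### B.3 An advantage hidden in a weak signal

This construction uses two yield values and works for every $\mu$. Let $u_0=p(y_1)=1-\alpha_0/2$ and $w=w_0$. Set
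$$n=\Big\lfloor w\sqrt{T\log T/50}\Big\rfloor,\qquad\tau=\lfloor n/8\rfloor,\qquad\ell=\lfloor n^{3/4}\rfloor,\qquad\eta=\frac{n^{-3/10}}{\sqrt T}.$$
Then $T\asymp n^2/\log n$.

The latent variable consists of an angle $\varphi$ and two signs $\xi_0,\xi_1$. Under $H_j$, its density is
$$\tfrac14J_\ell(\varphi)\,(1+\xi_j\cos2n\varphi).$$
With $v=w\sin\varphi$, variant $b=\pm1$ of family $i$ has law
$$p_{i,b}=p+(v+\eta b\xi_i)\mathbf e.$$

Given the latent variable, let $X_1,X_2,\dots$ be independent Bernoulli variables with mean $u=u_0+v$. Under $H_j$, put
$$\bar\xi_t=\mathbb E[\xi_j\mid X_1,\dots,X_t]=\mathbb E[\cos2n\varphi\mid X_1,\dots,X_t].$$
We first show that almost every farmer eventually receives a usable signal about $\xi_j$.

**Lemma B.3.** *Uniformly for $T/2\le t\le T$, we have $\mathbb P(|\bar\xi_t|<n^{-1/10})=o(1)$.*

*Proof.* Write $J=J_\ell$ and $X=(X_1,\dots,X_t)$, and let $\bar X$ be the sample mean. Put
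$$\hat\varphi=\frac{\bar X-u_0}{w},\qquad x=\sin\varphi-\hat\varphi,\qquad I=\frac{tw^2}{u_0(1-u_0)}\asymp\frac{n^2}{\log n}.$$
The derivative in $\varphi$ of the log-likelihood is $-Ix\gamma$, where
$$\gamma=\frac{u_0(1-u_0)\cos\varphi}{u(1-u)}=1+O(|\varphi|).$$
Also, $\mathbb E[x^2\mid\varphi]\le C/I$.

Integration by parts on the circle gives
$$\mathbb E\big[e^{izx}\,(iz\cos\varphi+J'/J-Ix\gamma)\mid X\big]=0.$$
Let $\Phi(z)=\mathbb E[e^{izx}\mid X]$. For $0\le z\le2n$, it follows that
$$\Big|\Phi'(z)+\frac zI\Phi(z)\Big|\le\Lambda:=\mathbb E\Big[\frac{n\varphi^2+|J'/J|}{I}+C|x||\varphi|\;\Big|\;X\Big].$$
Integrating from $\Phi(0)=1$ yields $|\Phi(2n)-e^{-2n^2/I}|\le2n\Lambda$. By (B.3),
$$n\,\mathbb E\Lambda\le C\Big(\frac{n^2}{I\ell^2}+\frac{n\ell}{I}+\frac{n}{\ell\sqrt I}\Big)=O(n^{-1/4}\log n).$$

We also have $2n\sin\varphi=2n\hat\varphi+2nx$ and $|\cos2n\varphi-\cos(2n\sin\varphi)|\le n|\varphi|^3$. Therefore
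$$\mathbb E\big|\bar\xi_t-e^{-2n^2/I}\cos2n\hat\varphi\big|=O(n^{-1/4}\log n).\tag{B.4}$$
Since $I\ge2Tw^2$, we have $e^{-2n^2/I}\ge T^{-1/50}\ge n^{-1/20}$ for large $T$.

It remains to control the cosine. For a fixed integer $k\ne0$, we have $kn/(tw)\to0$, and so
$$\big|\mathbb E[e^{2ikn\hat\varphi}\mid\varphi]\big|=\Big(1-4u(1-u)\sin^2\frac{kn}{tw}\Big)^{t/2}\le e^{-cn^2/T}\to0.$$
By Weyl's criterion, $2n\hat\varphi$ modulo $2\pi$ converges in law to the uniform distribution, along any sequence of admissible $t$. Thus $|\cos2n\hat\varphi|\ge2n^{-1/20}$ with probability $1-o(1)$. Markov's inequality applied to (B.4) concludes the proof. ∎

**Proof of the lower bound in Theorem 1(a).** Condition (i) holds because $\mathbb E\varepsilon^6\le Cn^{-9/2}$ and $\tau^2T\le Cn^4$.

For (iii), fix all signs. The probability of a table is a polynomial in $\sin\varphi$ of degree at most $n$. Its product with $J_\ell$ has degree less than $2n$, so it is orthogonal to $\cos2n\varphi$. The table laws therefore coincide.

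**Checking (ii).** Write $(j_t,b_t)$ for the choice in season $t$. Since $\mathbb Ev=0$,
$$V(\pi)=\kappa\eta\sum_t\mathbb E[b_t\xi_{j_t}].$$
Let $\mathbb P^0$ be the law obtained by setting $\eta=0$ in the observations. By (TV), passing to $\mathbb P^0$ changes probabilities by at most $C\eta\sqrt T=o(1)$. It changes the displayed expression by at most $C\eta^2T^{3/2}=Cn^{-3/5}\sqrt T$.

Under $\mathbb P^0$, the observations are the $X_t$, whatever the choices. The posterior means of $\xi_j$ and $\xi_{1-j}$ are then $\bar\xi_t$ and $0$. Let $\pi^\sharp$ use family $j$ with $b_t=\operatorname{sign}\bar\xi_{t-1}$, computed from its observations. Then
$$V^\sharp-V(\pi)\ge\kappa\eta\,\mathbb E^0\sum_t|\bar\xi_{t-1}|\,\mathbf 1\{j_t\ne j\}-Cn^{-3/5}\sqrt T.$$

Consider the seasons with $t-1\ge T/2$. On $\mathcal F_j$, at least $T/4-1$ of them have $j_t\ne j$. By Lemma B.3 and Markov's inequality, with probability $1-o(1)$ at most $T/8$ of them have $|\bar\xi_{t-1}|<n^{-1/10}$. Hence
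$$V^\sharp-V(\pi)\ge cn^{-2/5}\sqrt T\,\big(\mathbb P(\mathcal F_j)-o(1)\big)_+-Cn^{-3/5}\sqrt T.$$
This implies (ii), because
$$n^{-3/5}\sqrt T=o(\sqrt\tau),\qquad\sqrt\tau=o(n^{-2/5}\sqrt T).\tag{B.5}$$

Lemma B.1 gives $\mathcal E(N,T)\ge c\sqrt\tau\ge c(T\log T)^{1/4}$ for every $N$. ∎

### B.4 Unrestricted yields

**Proof of the lower bound in Theorem 1(c).** Let $n\to\infty$ with $T\ge n^2$. Put $\tau=\lfloor T/n\rfloor$ and $\eta=n^{-3/10}/\sqrt T$. Use the variants of Section B.3 with $v=0$, $y_0=1/4$ and $y_1=3/4$.

The latent variable now includes a uniformly random polynomial $f$ of degree at most $8\tau$, over a finite field of characteristic two with more than $T^3$ elements. Under $H_j$, the sign $\xi_j$ is a fixed balanced function of $f(0)$, and $\xi_{1-j}$ is an independent uniform sign. Each observation carries the tag $(z,f(z))$, where $z$ is a fresh uniform nonzero element of the field.

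Condition (i) holds since $\varepsilon=\eta$. A table contains $8\tau$ tags, which are jointly independent of $f(0)$. The table laws therefore coincide, which gives (iii).

For $T/2\le t\le T$, the first $t$ tags determine $f$ with probability $1-o(1)$. The posterior mean of $\xi_j$ given the tags thus satisfies the conclusion of Lemma B.3. Since (B.5) also holds, the verification of (ii) in Section B.3 applies with the tags in place of the $X_t$.

Lemma B.1 gives excess regret at least $c\sqrt{T/n}$ for all $n\ge n_0$, all $T\ge n^2$ and all $N$, where $n_0$ is a constant. Fix $n=n_0$.

Finally, encode each tag as a distinct offset in $[0,1/T]$ added to the yield. The result is an ordinary problem with yields in $[0,1]$ and the same information. Every score changes by at most $1/T$, so every value changes by at most $1$. Hence $\mathcal E(N,T)\ge c\sqrt T$ for all large $T$ and all $N$. ∎
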